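# The Heterogeneity Floor of Outlier-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning must distinguish outliers from data that are unusual only because clients differ. We determine what this costs when the outliers are individual samples. Each of $N$ clients holds $m$ vectors in $\mathbb R^d$, of which an adversary may replace a random number $K$. For every law of $K$ with mean at most $m/4$, we find the contribution of heterogeneity to the minimax error, up to universal constants. With many clients it equals $\zeta\sqrt{\mathbb P(K+\tilde K\ge m)}$, where $\zeta$ measures heterogeneity and $\tilde K$ is an independent copy of $K$. For independent outliers of rate $\epsilon$ and fixed $m$, the minimax error is therefore $\sigma\sqrt\epsilon+\zeta\epsilon^{m/2}$, where $\sigma$ is the within-client spread. Pooling the data leaves a floor of $\zeta\sqrt\epsilon$, and cleaning each client before aggregation leaves $\zeta\epsilon^{\lceil m/2\rceil/2}$. We also find how the floor depends on $d/N$. A polynomial-time federated algorithm attains the optimal rate for every fixed $m$ and nearly attains it in general. It yields excess-risk guarantees for distributionally robust federated learning without a prescribed outlier score.

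## 1 Introduction

Federated learning (FL) trains one model on data held by many clients [1]. The local distributions differ from each other and from the distribution met at deployment. Distributionally robust optimization (DRO) addresses both effects by guarding against the worst mixture of clients [2] and against transport of the samples [3].

Local datasets also contain outliers. Wang, Yi, Konti, Zavlanos and Johansson [4] observe that a record can be normal for one client and anomalous for another, so removing outliers risks removing valuable rare cases. Building on [5], they combine an unbalanced Wasserstein ambiguity set with an outlier score supplied by the user, and they prove convergence for the resulting objective. Their analysis does not bound the loss on the clean data. It leaves open how much accuracy must be lost to the confusion between outliers and heterogeneity.

In this paper, we answer that question. Suppose first that each sample can be corrupted independently with probability $\epsilon$. One would expect a client to be lost once half of its $m$ samples are corrupted. We show that, with enough clients, the error behaves as if a client were lost only when *all* its samples are corrupted. For even $m$, this doubles the exponent of the heterogeneity floor. Even with two samples per client, where no local vote is possible, the floor drops from $\zeta\sqrt\epsilon$ to $\zeta\epsilon$. These statements follow from one formula that covers general outlier counts, numbers of clients and dimensions (Theorems 1 and 2). We then give an efficient algorithm (Theorem 3) and apply it to robust training (Theorem 4).

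The closest results concern fixed outlier budgets. A fraction $\alpha$ of fully corrupted clients causes a floor $\zeta\sqrt\alpha$ [7], which also appears in multi-task learning [10]. Farhadkhani et al. [8] additionally allow $b$ outliers in every other client. Their tight bound corresponds to a gradient error of $\zeta\sqrt\alpha+\sigma\sqrt{b/m}$, with variances measured in trace. Aliakbarpour et al. [9] give a dimension-free efficient estimator for this two-level model. They estimate a common reference mean, so their error contains the full heterogeneity radius. To apply such results to random outlier counts, one must declare every heavily corrupted client faulty. This gives at best $\zeta\sqrt{\mathbb P(K\ge m/2)}$, which we show to be suboptimal.

Other related models include untrusted batches [11], unequal corruption rates [12], cellwise contamination [13, 14] and centralized outlier-robust DRO [5, 6]. We borrow several techniques: comparison of candidate clean datasets [15], matrix multiplicative weights [16], Gaussian rounding [17], robust gradient descent [18] and Chebyshev moment matching [19]. The new ingredient is a score that uses the independence between a client's data and its outlier count.

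Section 2 states the problem, and Section 3 gives the minimax error. Section 4 develops the algorithm. Section 5 works out examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Problem Statement

Throughout, $C$ and $c_0$ denote positive universal constants, $v$ is a unit vector, and $y^{\otimes2}=yy^\top$.

### 2.1 Distributionally Robust Federated Learning

Client $i$ has clean samples $\xi_{i1},\dots,\xi_{im}$ with empirical distribution $\mathbb P_i$. Let $\mathbb P_\lambda=\sum_i\lambda_i\mathbb P_i$, let $\mathrm W$ be the transport distance with cost $c$, and let $\Lambda$ be a closed convex set of mixture weights. We wish to minimize

$$
J(\theta)=\max_{\lambda\in\Lambda}\sup_{\mathbb P}\big\{\mathbb E_{\mathbb P}[\ell(\theta,\xi)]-\rho\,\mathrm W(\mathbb P,\mathbb P_\lambda)\big\}
=\max_{\lambda\in\Lambda}\sum_i\lambda_iF_i(\theta). \tag{1}
$$

Here $F_i(\theta)=\frac1m\sum_jf(\theta,\xi_{ij})$ and $f(\theta,\xi)=\sup_{\xi'}\{\ell(\theta,\xi')-\rho c(\xi',\xi)\}$, as in [3].

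Only contaminated samples are observed. Since values and subgradients of $F_i$ are client averages, the central task is to recover client averages of contaminated vectors.

### 2.2 Sample-Level Outliers

Client $i$ has fixed clean vectors $X_i=(X_{i1},\dots,X_{im})$ in $\mathbb R^d$, with mean $\bar X_i$ and covariance $\Sigma_i=\frac1m\sum_j(X_{ij}-\bar X_i)^{\otimes2}$. Let $\mu=\frac1N\sum_i\bar X_i$.

**Assumption 1.** For some $0<\sigma\le\zeta$,

$$
\frac1N\sum_i\Sigma_i\preceq\sigma^2I,\qquad \frac1N\sum_i(\bar X_i-\mu)^{\otimes2}\preceq\zeta^2I .
$$

Budgets $K_1,\dots,K_N$ are independent copies of a random variable $K\in\{0,\dots,m\}$. An adversary sees all data and budgets and replaces at most $K_i$ entries of $X_i$, producing $Y_i$. The learner sees $Y_1,\dots,Y_N$ and knows $\sigma$, $\zeta$ and the law of $K$.

**Assumption 2.** The outlier rate $\epsilon=\mathbb E[K]/m$ lies in $(0,1/4]$, and $N\ge3600$.

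Let $Q(k)=\mathbb P(K\ge k)$, and let $\tilde K$ be an independent copy of $K$. Our rates involve

$$
q=Q(m/2),\qquad p=\mathbb P(K+\tilde K\ge m),\qquad
\Delta=\max_{m/2\le k\le m}\min\Big\{Q(k),\ \frac dN\,Q(m-k)\Big\},
$$

where the maximum is over integers. Directly from the definitions,

$$
q^2\le p\le2q\le4\epsilon,\qquad \Delta\le\min\{q,\sqrt{pd/N}\},\qquad \Delta=q\ \text{ if }N\le d. \tag{2}
$$

The following lemma explains why $p$ appears.

**Lemma 1.** *Let $(X,K,K')$ be any random triple in which $K$ is independent of $X$ and $K'$ has the same law as $K$. Then $\pi(X)=\mathbb P(K+K'\ge m\mid X)$ satisfies $\mathbb E[\pi(X)^2]\le2p$.*

Consider two populations of clients that produce the same observations, and couple them through the observation. If $K+K'<m$, the two clean datasets share a sample, so they differ by a transport move controlled by the within-client spreads. Otherwise we say that they *conflict*.

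Conflicts can have probability $q$. However, discarding them reweights the law of $X$ by $(1-\pi)/(1-\mathbb E\pi)$. For $p<1/2$, Lemma 1 bounds the $\chi^2$ divergence of this reweighting, and hence its Kullback–Leibler divergence, by $2p/(1-\sqrt{2p})^2$. Thus the remaining uncertainty consists of transport and a KL reweighting, the two components of the ambiguity set in [4]. The KL radius is of order $p$, which can be as small as $q^2$.

## 3 Minimax Error

Define $u(k)=k/\max\{m-2k,1\}$ for $k<m$ and $u(m)=1$. Set $\epsilon_*=\mathbb E[u(K)]$, so that $\epsilon\le\epsilon_*\le m\epsilon$. For all the examples in Section 5, $\epsilon_*\le68\epsilon$.

Given a number $\kappa\ge0$, put

$$
\mathcal E=\sigma\sqrt{\epsilon_*}+\zeta\sqrt\kappa,\qquad L=\zeta^2/\mathcal E,\qquad \gamma=\sigma/\sqrt{\epsilon_*}. \tag{3}
$$

Each of $\gamma\epsilon_*$, $\sigma^2/\gamma$, $\zeta^2/L$ and $L\kappa$ is at most $\mathcal E$.

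We need a rough centre $z$, which we obtain from the filter of [20]. Given points of which at least two thirds have covariance at most $s^2I$, this deterministic polynomial-time procedure returns a point within $Cs$ of the mean of that subset. Let $z$ be its output on the pooled data with $s^2=3\zeta^2$.

We also need a cutoff $l$. Write $\chi(k)=\mathbf 1\{m-l\le k\le l\}$ and $l_0=\lceil m/2\rceil-1$. Note that $\chi\equiv0$ when $l=l_0$. The *default cutoff* is the largest integer $l\in[m/2,m]$ with $\frac dNQ(m-l)\le Q(l)$, or $l_0$ if there is none. Applying the definition of $\Delta$ at $l$ and $l+1$ gives

$$
\mathbb P(K>l)\le\Delta,\qquad \frac dN\,\mathbb E[\chi(K)]\le\Delta. \tag{4}
$$

An *explanation* $\omega$ of $Y_i$ is one of the following:

- a pair $(x,k)$, where $k\le l$ and $x\in(\mathbb R^d)^m$ differs from $Y_i$ in at most $k$ positions, with mean $\bar\omega=\bar x$;
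- the symbol $\bot$, which discards the client, with mean $\bar\omega=z$.

Fix a nonincreasing function $\tau\ge0$. The score of an explanation in direction $v$ is $h_v(\bot)=L$ and

$$
h_v(x,k)=\gamma u(k)+\frac{s^2}\gamma+\frac{a^2}L+\chi(k)\big[(a-\tau(k))_++\tau(m-k)\big], \tag{5}
$$

where $s^2=\frac1m\sum_j\langle v,x_j-\bar x\rangle^2$ and $a=|\langle v,\bar x-z\rangle|$. The bracket makes the evidence required of a client depend on its position. A client far from the centre is believed only if few of its samples must be called outliers.

**Proposition 1.** *Any two explanations of the same $Y_i$ satisfy*

$$|\langle v,\bar\omega-\bar\omega'\rangle|\le h_v(\omega)+h_v(\omega').$$

We estimate all client means and measure the error by

$$
\mathrm{err}=\sup_v\frac1N\sum_i|\langle v,\hat x_i-\bar X_i\rangle| .
$$

This bounds $\|\frac1N\sum_i\hat x_i-\mu\|$. It also controls every mixture with weights of order $1/N$ at once.

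**Theorem 1.** *Let Assumptions 1 and 2 hold. Take $\kappa=p+\Delta$, $\tau=LQ$ and the default cutoff. Choose explanations $\omega_i$ that minimize $\sup_v\frac1N\sum_ih_v(\omega_i)$ to within $\mathcal E$, and set $\hat x_i=\bar\omega_i$. With probability at least $0.9$, for every adversary,*

$$
\mathrm{err}\le C\big(\sigma\sqrt{\epsilon_*}+\zeta\sqrt{p+\Delta}\big).
$$

Say that an estimator of $\mu$ *guarantees* $\mathcal E_0$ if its error is at most $\mathcal E_0$ with probability at least $0.9$, for every dataset satisfying Assumption 1 and every adversary.

**Theorem 2.** *Suppose that some estimator, centralized or not, guarantees $\mathcal E_0$. Then*

$$
\mathcal E_0\ge c_0\sigma\sqrt\epsilon\ \text{ if }N\epsilon\ge C,\qquad
\mathcal E_0\ge c_0\zeta\sqrt{p+\Delta}\ \text{ if }N(p+\Delta)\ge C .
$$

The heterogeneity terms match for every law of $K$ allowed by Assumption 2, provided that $N(p+\Delta)\ge C$. If also $\epsilon_*\le C\epsilon$, the minimax error is

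$$
\Theta\big(\sigma\sqrt\epsilon+\zeta\sqrt{p+\Delta}\big).
$$

By (2), the floor is $\zeta\sqrt q$ when $N\le d$, and it falls to $\zeta\sqrt p$ once $N\ge d/p$.

## 4 Algorithm

### 4.1 Algorithm Design

The estimator of Theorem 1 solves a nonconvex problem that couples all clients. We make it separable by bounding the score with a quadratic form.

Fix a positive nonincreasing function $\phi$ with $\mathbb E[1/\phi(K)]=1$. Set $\tau=L\phi$ and $p_\phi=\mathbb E[\phi(m-K)]$. An *anchored explanation* supplements $(x,k)$ with a point $o\in\mathbb R^d$ and a threshold $\nu\in\{2^j\tau(k):j=0,1,\dots\}$. With $B=2/L+\chi(k)/\nu$, define

$$
\begin{aligned}
H(x,k,o,\nu)={}&\big[\gamma u(k)+\chi(k)(\nu-\tau(k)+\tau(m-k))\big]I\\
&+\Big(\frac1\gamma+B\Big)\frac1m\sum_j(x_j-o)^{\otimes2}+B\,(o-z)^{\otimes2},
\end{aligned} \tag{6}
$$

and let $H(\bot)=LI$. The server learns a metric $\|y\|_M^2=y^\top My$, and each client explains its own data in that metric.

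**Algorithm 1.** Compute $z$. Set $S_1=0$, $n_0=\lceil d\log(2d)\rceil$ and $V=C\mathcal E$ for a sufficiently large $C$. For $n=1,\dots,n_0$:

1. The server broadcasts $M_n=\frac12\big(e^{S_n}/\operatorname{tr}e^{S_n}+I/d\big)$.
2. Client $i$ forms one candidate for each $k\le l$, each allowed $\nu\le L+\tau(k)$ and each $j\le m$. It sets
$$\alpha_k=\Big(\frac1\gamma+B\Big)\frac{m-k}m,\qquad o=z+\frac{\alpha_k}{\alpha_k+B}(Y_{ij}-z),$$
keeps the $m-k$ samples nearest to $o$ in $\|\cdot\|_{M_n}$, and moves the others to $o$.
3. Among these candidates and $\bot$, the client selects the $\omega_{i,n}$ that minimizes $\langle M_n,H\rangle$, and sends $H(\omega_{i,n})$.
4. The server averages these matrices to obtain $\bar H_n$ and sets $S_{n+1}=S_n+\bar H_n/(2dV)$.

Client $i$ returns $\hat x_i=\frac1{n_0}\sum_n\bar\omega_{i,n}$.

The number of arithmetic operations is polynomial in $N$, $m$, $d$ and $\log(2+1/\phi(m))$.

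### 4.2 Convergence Analysis

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\kappa=\min\{q,p_\phi+\Delta\}$. Use $l=l_0$ if $\kappa=q$, and the default cutoff otherwise. With probability at least $0.9$, for every adversary, Algorithm 1 satisfies*

$$\mathrm{err}\le C\big(\sigma\sqrt{\epsilon_*}+\zeta\sqrt\kappa\big).$$

*If $p>0$, the choice $\phi\propto Q+p$ gives $p_\phi\le2p\min\{m+1,\log(1+1/p)\}$.*

The algorithm is thus minimax optimal for every fixed $m$, with constants depending on $m$. In general, its heterogeneity term exceeds the optimum by at most a factor of order $\sqrt{\log(1+1/p)}$.

We now return to (1).

**Assumption 3.** The set $\Theta\subset\mathbb R^d$ is compact and convex with diameter $D$, and $\lambda_i\le\Gamma/N$ for all $\lambda\in\Lambda$. On clean samples, $f$ is convex in $\theta$, with computable subgradients $g$ of norm at most $G$. For every $\theta\in\Theta$, the vectors $(f(\theta,\xi_{ij})/D,\ g(\theta,\xi_{ij}))\in\mathbb R^{d+1}$ satisfy Assumption 1.

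Nothing is assumed about corrupted samples. Where their vectors are undefined, we set them to zero.

Start from any $\theta_1\in\Theta$. At step $t=1,\dots,T$:

1. Round $\theta_t$ down to the grid of spacing $D/\sqrt{dT}$ and project onto $\Theta$, obtaining $\theta_t'$.
2. Run Algorithm 1 on the vectors at $\theta_t'$, obtaining $(\hat F_i/D,\hat g_i)$.
3. Choose $\lambda_t\in\arg\max_{\lambda\in\Lambda}\sum_i\lambda_i\hat F_i$.
4. Project $\sum_i\lambda_{t,i}\hat g_i$ onto the ball of radius $G$ to obtain $\tilde g_t$, and set $\theta_{t+1}=\mathrm{Proj}_\Theta\big(\theta_t-\frac{D}{G\sqrt T}\tilde g_t\big)$.

**Theorem 4.** *Let Assumptions 2 and 3 hold, and let $\kappa=\min\{q,\ p_\phi+d\log(2T)/N\}$. Use $l=l_0$ if $\kappa=q$, and $l=m$ otherwise. With probability at least $0.9$, for every adversary, $\bar\theta=\frac1T\sum_t\theta_t'$ satisfies*

$$
J(\bar\theta)-\min_\Theta J\le C\,\Gamma D\big(\sigma\sqrt{\epsilon_*}+\zeta\sqrt\kappa\big)+\frac{2GD}{\sqrt T}.
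$$

*Conversely, for uniform weights and $Np\ge C$, no method can guarantee an excess risk below $c_0D(\sigma\sqrt\epsilon+\zeta\sqrt p)$ over all such problems.*

The guarantee concerns the objective on the clean data. It needs no trusted samples and no application-specific outlier score.

## 5 Examples

### 5.1 Fixed Budgets and Faulty Clients

Let $K=m$ with probability $\alpha$ and $K=b\le3m/8$ otherwise. Then $q=\alpha$, $p\le2\alpha$ and $\epsilon_*\le4\epsilon$. Algorithm 1 has error $O(\sigma\sqrt{b/m}+\zeta\sqrt\alpha)$.

For randomly placed faulty clients, this recovers the rate of [8] with operator norms in place of traces, which can be $d$ times larger. If $\alpha=0$, heterogeneity has no effect on the bound, even with four samples per client.

### 5.2 Independent Outliers

Let $K\sim\mathrm{Bin}(m,\epsilon)$. We have $u(k)\le4k/m$ for $k\le3m/8$, and Chebyshev's inequality gives $\mathbb P(K>3m/8)\le64\epsilon/m$. Hence $\epsilon_*\le68\epsilon$.

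Successive terms of $p=\mathbb P(\mathrm{Bin}(2m,\epsilon)\ge m)$ have ratio at most $1/3$, so $p\asymp\binom{2m}{m}(\epsilon(1-\epsilon))^m$. For $N\ge Cd/p$, the minimax error is therefore

$$
\Theta\Big(\sigma\sqrt\epsilon+\zeta\,m^{-1/4}\big(4\epsilon(1-\epsilon)\big)^{m/2}\Big). \tag{7}
$$

The choice $\phi(k)\propto(\epsilon/(1-\epsilon))^k$ gives $p_\phi=(4\epsilon(1-\epsilon))^m$. Algorithm 1 then attains (7) except for the factor $m^{-1/4}$.

For fixed $m$ and $d/N=\epsilon^j$ with $j\in\{0,\dots,m\}$, we get $p+\Delta\asymp\epsilon^{\lceil(m+j)/2\rceil}$. This describes the transition between few and many clients.

The next result shows that two natural approaches fall short. It also shows that the exponent $m/2$ does not depend on the adversary being adaptive.

**Proposition 2.** *Let $d=1$, and consider an estimator that guarantees $\mathcal E_0$.*

*(a) If it depends only on the pooled empirical distribution and $N\epsilon\ge C$, then $\mathcal E_0\ge c_0\zeta\sqrt\epsilon$.*

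*(b) Suppose that it depends only on summaries $\mathsf S(Y_i)\in\mathbb R$, where $\mathsf S(ay+b\mathbf 1)=a\mathsf S(y)+b$ for all $a>0$ and $b\in\mathbb R$. If $Nq\ge C$, then $\mathcal E_0\ge c_0\zeta\sqrt q$.*

*(c) Restrict the adversary to Huber contamination: each client has a rate at most $\epsilon$ and an outlier distribution, both fixed in advance, and its samples are replaced independently. If $N\ge C(4/\epsilon)^m$, then $\mathcal E_0\ge c_0\zeta(\epsilon/4)^{m/2}$.*

Part (a) covers the formulation of [4] with uniform client weights and any fixed score. Part (b) covers local medians and trimmed means followed by any aggregation rule.

| Floor divided by $\zeta$ (many clients) | $m=1$ | $m=2$ | $m=4$ | fixed $m$ |
|---|---|---|---|---|
| Pooling, at least | $\epsilon^{1/2}$ | $\epsilon^{1/2}$ | $\epsilon^{1/2}$ | $\epsilon^{1/2}$ |
| Local cleaning, at least | $\epsilon^{1/2}$ | $\epsilon^{1/2}$ | $\epsilon$ | $\epsilon^{\lceil m/2\rceil/2}$ |
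| Minimax, and Algorithm 1 | $\epsilon^{1/2}$ | $\epsilon$ | $\epsilon^2$ | $\epsilon^{m/2}$ |

## 6 Conclusion

We determined the heterogeneity floor of FL under sample-level outliers. With many clients, it is governed by the probability that two independent outlier counts add up to a whole dataset. An efficient algorithm that learns its own outlier score approaches this limit and improves on local cleaning.

Several questions remain open. We do not know whether the gap between Theorems 1 and 3 for growing $m$ is inherent, or what the exact exponential rate in $m$ is under Huber contamination. Our methods require $\sigma$, $\zeta$ and the law of $K$. We have not optimized communication or the dependence on $\Gamma$.

## Appendix

### A.1 Proof of Lemma 1

Given $X$, draw two independent copies $(K_1,K_1')$ and $(K_2,K_2')$ of the pair $(K,K')$. If both pairs sum to at least $m$, then $K_1+K_2'\ge m$ or $K_2+K_1'\ge m$. Since $K_1$ is independent of $(X,K_2')$, the first event has probability $p$. The same holds for the second. ∎

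### A.2 Proof of Proposition 1

The case of two symbols $\bot$ is trivial. If exactly one explanation is $\bot$, use $a\le L+a^2/L$. Otherwise, write the explanations as $(x,k)$ and $(x',k')$, and let $n=k+k'$.

Suppose that $n<m$. Then $x$ and $x'$ agree on a set of $m-n$ positions. By Cauchy–Schwarz applied to the centred indicator of this set, its mean is within $s\sqrt{n/(m-n)}$ of $\bar x$ in direction $v$. The same holds for $x'$. Since $n/(m-n)\le2u(\max\{k,k'\})$,

$$
|\langle v,\bar x-\bar x'\rangle|\le(s+s')\sqrt{2(u(k)+u(k'))}\le\gamma\big(u(k)+u(k')\big)+\frac{s^2+s'^2}\gamma .
$$

Suppose that $n\ge m$. Then $\chi(k)=\chi(k')=1$, and monotonicity of $\tau$ gives

$$
a\le(a-\tau(k))_++\tau(m-k'),\qquad a'\le(a'-\tau(k'))_++\tau(m-k).
$$

Add these inequalities and use $|\langle v,\bar x-\bar x'\rangle|\le a+a'$. ∎

### A.3 Common Estimates

By Chebyshev's inequality, $\sum_iK_i\le Nm/3$ with probability at least $0.99$. The clean pooled covariance is at most $2\zeta^2I$. On this event, the uncorrupted points therefore have covariance at most $3\zeta^2I$ and mean within $\zeta$ of $\mu$. Hence $\|z-\mu\|\le R$, where $R=C\zeta$ is deterministic. We work on this event, which depends only on the budgets.

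Define

$$
A_i=\Sigma_i+2(\bar X_i-\mu)^{\otimes2},\qquad r_i(v)=\sqrt{v^\top A_iv},\qquad a_i=|\langle v,\bar X_i-z\rangle| .
$$

Then $\frac1N\sum_iA_i\preceq3\zeta^2I$, $a_i\le r_i(v)+R$ and $\frac1N\sum_ia_i^2\le C\zeta^2$.

The *reference explanation* $\omega_i^*$ is $(X_i,K_i)$ if $K_i\le l$, and $\bot$ otherwise. Let

$$
U=\frac1N\sum_i\big[\gamma u(K_i)+L\mathbf 1\{K_i>l\}+\chi(K_i)\tau(m-K_i)\big].
$$

For every parameter choice in Theorems 1, 3 and 4, we have $\mathbb EU\le\gamma\epsilon_*+L\kappa\le2\mathcal E$. This uses (4) and $\mathbb E[Q(m-K)]=p$.

If $K_i>l$, then $|\langle v,\bar\omega_i^*-\bar X_i\rangle|=a_i\le L+a_i^2/L$. Proposition 1 thus gives, for any explanations $\omega_i$,

$$
\frac1N\sum_i|\langle v,\bar\omega_i-\bar X_i\rangle|\le\frac1N\sum_i\big[h_v(\omega_i)+h_v(\omega_i^*)\big]+U+C\mathcal E. \tag{8}
$$

**Lemma 2.** *Let $\psi_0,\dots,\psi_m$ be 2-Lipschitz functions on $[0,\infty)$ with $0\le\psi_k(r)\le r$ and $\mathbb E[\psi_K(r)]\le r^2/L$. Let*

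$$Z=\sup_v\frac1N\sum_i\chi(K_i)\psi_{K_i}(r_i(v)).$$

*Then, for all $t>0$,*

$$
\mathbb EZ\le\frac{3\zeta^2}L+C\zeta\sqrt{\frac{d\,\mathbb E\chi(K)}N},\qquad
\mathbb P\Big(Z>\mathbb EZ+C\zeta\sqrt{t/N}\Big)\le e^{-t}.
$$

*Proof.* For fixed $v$, the average has expectation at most $3\zeta^2/L$. To control the fluctuation, we symmetrize and apply Maurer's contraction inequality [21]. It states that, for $b$-Lipschitz functions $\varphi_i$,

$$
\mathbb E\sup_v\sum_i\varepsilon_i\varphi_i(y_i(v))\le\sqrt2\,b\,\mathbb E\sup_v\sum_i\langle\boldsymbol\varepsilon_i,y_i(v)\rangle,
$$

where $\varepsilon_i$ are independent signs and $\boldsymbol\varepsilon_i$ are independent sign vectors. Condition on the budgets, and take $y_i(v)=\chi(K_i)A_i^{1/2}v$ and $\varphi_i=\psi_{K_i}(\|\cdot\|)$. The expected fluctuation is at most

$$
\frac CN\,\mathbb E\Big\|\sum_i\chi(K_i)A_i^{1/2}\boldsymbol\varepsilon_i\Big\|\le\frac CN\Big(\mathbb E\chi(K)\sum_i\operatorname{tr}A_i\Big)^{1/2}.
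$$

This proves the first claim.

The functional Hoeffding inequality [22, Theorem 3.26] states that a supremum of averages of $N$ independent terms exceeds its mean by $\delta$ with probability at most $e^{-N\delta^2/(4b^2)}$. Here $b^2$ is the supremum of the averaged squared ranges of the terms. The $i$th term lies in $[0,r_i(v)]$, so $b^2\le3\zeta^2$. ∎

### A.4 Proof of Theorem 1

Restricting replaced entries to rational vectors leaves the infimum unchanged and makes the estimator measurable.

Take $\psi_k(r)=(r-\tau(k)/2)_+$. Since $\mathbb P(Q(K)\le t)\le t$,

$$
\mathbb E\psi_K(r)=\int_0^r\mathbb P\big(LQ(K)/2<t\big)\,dt\le r^2/L .
$$

Lemma 2 and (4) give $\mathbb EZ\le C\mathcal E$. Let $U'=\frac1N\sum_i\psi_{K_i}(R)$, so that $\mathbb EU'\le R^2/L\le C\mathcal E$.

Because $(a_i-\tau(K_i))_+\le\psi_{K_i}(r_i(v))+\psi_{K_i}(R)$, definition (5) yields

$$
\sup_v\frac1N\sum_ih_v(\omega_i^*)\le U+U'+Z+C\mathcal E .
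$$

By Markov's inequality, the right side is at most $C\mathcal E$ with probability at least $0.99$. The chosen explanations have score at most $\mathcal E$ larger. Now apply (8). ∎

### A.5 Proof of Theorem 2

We construct tuples $(X_i,K_i,X_i',K_i',Y_i)$, i.i.d. across clients, with two properties:

- $K_i$ and $K_i'$ have the law of $K$, with $K_i$ independent of $X_i$ and $K_i'$ independent of $X_i'$.
- $Y_i$ differs from $X_i$ in at most $K_i$ positions, and from $X_i'$ in at most $K_i'$ positions.

Conditionally on either clean dataset, sampling $Y$ is then a valid adversary. Let $\mu$ and $\mu'$ be the two clean means. The guarantee implies

$$
\mathbb P\big(\text{both datasets satisfy Assumption 1 and }\|\mu-\mu'\|>2\mathcal E_0\big)\le0.2. \tag{9}
$$

The first two constructions below use only one coordinate.

**The term $\sigma\sqrt\epsilon$.** Let $X_i'=0$. Let $X_i=Y_i$ have $K_i'$ entries equal to $\sigma/(10\sqrt\epsilon)$ and the others zero. Draw $K_i$ independently.

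The expected pooled second moment is $\sigma^2/100$, so Assumption 1 holds with probability at least $0.99$. The expected means differ by $\delta=\sigma\sqrt\epsilon/10$. If $N\epsilon\ge C$, Chebyshev's inequality puts both means within $\delta/4$ of their expectations with probability at least $0.99$. Then (9) gives $\mathcal E_0\ge\delta/4$.

**A construction for the heterogeneity terms.** For integers $k\in[m/2,m]$, choose nonnegative numbers $\pi_k,b_k$ with

$$
\sum_k\pi_k\le\frac12,\qquad b_k\le\pi_kQ(m-k),\qquad \sum_{j\ge k}b_j\le\frac{Q(k)}2. \tag{10}
$$

A client has type $k$ with probability $\pi_k$. Otherwise it is null, and $X_i=X_i'=Y_i=0$. A client of type $k$ receives a value $w$ and, independently of $w$, is *ambiguous* with probability $b_k/\pi_k$. We set $X_i=(w,\dots,w)$.

- If the client is not ambiguous, then $X_i'=Y_i=X_i$.
- If it is ambiguous, then $X_i'=0$, and $Y_i$ has $k$ entries equal to $w$ and the others zero.

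We check that the budgets exist. Given the type and value, the second condition in (10) lets us draw $K_i$ with the law of $K$ so that ambiguity implies $K_i\ge m-k$. For null clients, draw $K_i$ independently. Then $K_i$ is independent of $X_i$.

Next, condition on the client being null or ambiguous. This event has probability at least $1/2$ and forces $X_i'=0$. By the third condition in (10), the type, taken as zero for null clients, is then stochastically dominated by $K$. We can therefore draw $K_i'$ with the law of $K$ so that it is at least the type. For the remaining clients, draw $K_i'$ independently. Then $K_i'$ is independent of $X_i'$.

**The term $\zeta\sqrt p$.** For $k\ge m/2$ with $\mathbb P(K=k)>0$, take

$$
b_k=\frac{\mathbb P(K=k)}2,\qquad \pi_k=\frac{b_k}{Q(m-k)},\qquad w=t\,Q(m-k).
$$

Since $Q(m-k)\ge q$, condition (10) holds. By symmetry between $K$ and $\tilde K$,

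$$
p':=\sum_{k\ge m/2}\mathbb P(K=k)\,Q(m-k)\ge p/2 .
$$

Choose $t$ so that the second moment $t^2p'/2$ equals $\zeta^2/100$. Both datasets then satisfy Assumption 1 with probability at least $0.99$. Their expected means differ by $\delta=tp'/2\ge\zeta\sqrt p/20$. If $Np\ge C$, Chebyshev's inequality and (9) again give $\mathcal E_0\ge\delta/4$.

**The term $\zeta\sqrt\Delta$.** Use only the type $k$ that attains $\Delta$, with $\pi_k=\frac12\min\{1,d/N\}$ and $b_k=\Delta/2$. Condition (10) holds. Let $w=tg_i$, with independent $g_i\sim\mathcal N(0,I_d)$ and $t=\sqrt{N/d}\,\zeta/200$.

An $n\times d$ standard Gaussian matrix has expected norm at most $\sqrt n+\sqrt d$. The expected number of non-null clients is at most $d/2$. Hence the matrix of their vectors $g_i$ has norm at most $200\sqrt d$ with probability at least $0.99$, in which case both datasets satisfy Assumption 1.

If $N\Delta\ge C$, at least $N\Delta/4$ clients are ambiguous with probability at least $0.99$. The difference $\mu-\mu'$ is $t/N$ times the sum of their vectors $g_i$. A $\chi^2_d$ variable exceeds $d/4$ with probability at least $1/2$, so $\|\mu-\mu'\|\ge\zeta\sqrt\Delta/800$ with probability at least $0.49$. Now (9) gives $\mathcal E_0\ge c_0\zeta\sqrt\Delta$.

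Using the construction for the larger of $p$ and $\Delta$ completes the proof. ∎

### A.6 Proof of Theorem 3

**Step 1: the matrix bounds the score.** Let

$$y^2=\frac1m\sum_j\langle v,x_j-o\rangle^2+\langle v,o-z\rangle^2 .$$

The first term is at least $s^2$, and $a\le\sqrt2\,y$. Therefore $a^2/L\le2y^2/L$ and $(a-\tau(k))_+\le y^2/\nu+\nu-\tau(k)$. Comparing (5) and (6) gives

$$
h_v(\omega)\le v^\top H(\omega)v. \tag{11}
$$

**Step 2: each client is within a factor two of its optimum.** Fix $M$, $k$ and $\nu$. Any explanation agrees with $Y_i$ on some set $\mathcal I$ of $m-k$ positions. Apart from the scalar term of (6), its cost is at least

$$
\Phi(o)=\Big(\frac1\gamma+B\Big)\frac1m\sum_{j\in\mathcal I}\|Y_{ij}-o\|_M^2+B\|o-z\|_M^2 .
$$

If $k=m$, the candidate $o=z$ is optimal. Otherwise let $\bar Y$ and $s_{\mathcal I}^2$ be the mean and the $M$-variance of the samples in $\mathcal I$, and put $\beta=\alpha_k/(\alpha_k+B)$. The minimizer of $\Phi$ is $o^*=z+\beta(\bar Y-z)$, and $\Phi(o^*)\ge\alpha_ks_{\mathcal I}^2$. For $j$ uniform in $\mathcal I$,

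$$
\mathbb E\,\Phi\big(z+\beta(Y_{ij}-z)\big)=\Phi(o^*)+(\alpha_k+B)\beta^2s_{\mathcal I}^2\le2\Phi(o^*).
$$

Keeping the nearest samples can only lower the cost. Thresholds $\nu>L+\tau(k)$ are irrelevant when $\chi(k)=0$ and cost more than $\bot$ when $\chi(k)=1$.

**Step 3: the reference explanations are cheap in every metric.** Take $\psi_k(r)=\min\{r^2/\tau(k),r\}$. These functions satisfy the hypotheses of Lemma 2, so $\mathbb EZ\le C\mathcal E$. Let $U'=\frac{R^2}N\sum_i1/\tau(K_i)$, whose expectation is $R^2/L$.

Fix $M\succeq0$ with trace one. For $K_i\le l$, anchor $\omega_i^*$ at $o=\bar X_i$, and let

$$
y_i^2=\langle M,\Sigma_i\rangle+\|\bar X_i-z\|_M^2\le\langle M,A_i\rangle+2R^2 .
$$

Take the smallest allowed $\nu\ge y_i$. Then $y_i^2/\nu+\nu-\tau(K_i)\le3\psi_{K_i}(y_i)$. The function $r\mapsto\psi_k(\sqrt r)$ is concave and vanishes at zero, so it is subadditive. Hence

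$$
\psi_{K_i}(y_i)\le\psi_{K_i}\big(\sqrt{\langle M,A_i\rangle}\big)+2R^2/\tau(K_i).
$$

Let $g\sim\mathcal N(0,M)$. Since $\mathbb E(g^\top A_ig)^2\le3\langle M,A_i\rangle^2$, the Paley–Zygmund inequality gives $g^\top A_ig\ge\frac12\langle M,A_i\rangle$ with probability at least $1/12$. Also, $\psi_k(tr)\le(1+t^2)\psi_k(r)$ for $t\ge0$. Therefore

$$
\psi_k\big(\sqrt{\langle M,A_i\rangle}\big)\le24\,\mathbb E_g\Big[(1+\|g\|^2)\,\psi_k\big(r_i(g/\|g\|)\big)\Big].
$$

As $\mathbb E\|g\|^2=1$, averaging over clients with weights $\chi(K_i)$ bounds the left side by $48Z$. Substituting into (6), we obtain for every $M$, with these anchors,

$$
\frac1N\sum_i\langle M,H(\omega_i^*)\rangle\le C(U+U'+Z+\mathcal E). \tag{12}
$$

By Markov's inequality, the right side is at most $V/2$ with probability at least $0.99$.

**Step 4: the server's updates.** On this event, Steps 2 and 3 give $\langle M_n,\bar H_n\rangle\le V$. By the definition of $M_n$, the matrix $G_n=\bar H_n/(2dV)$ satisfies

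$$
0\preceq G_n\preceq I,\qquad \langle e^{S_n},G_n\rangle\le\operatorname{tr}(e^{S_n})/d .
$$

The Golden–Thompson inequality $\operatorname{tr}e^{S+G}\le\operatorname{tr}(e^Se^G)$ and the bound $e^{G_n}\preceq I+2G_n$ give $\operatorname{tr}e^{S_{n+1}}\le e^{2/d}\operatorname{tr}e^{S_n}$. Thus $\|S_{n_0+1}\|\le\log d+2n_0/d$, and

$$
\Big\|\frac1{n_0}\sum_n\bar H_n\Big\|\le6V .
$$

Average (8) over $n$. By (11), the algorithm's scores contribute at most $6V$. By (11) and (12) with $M=vv^\top$, the reference scores contribute at most $V/2$. Hence $\mathrm{err}\le C\mathcal E$.

**Step 5: the choice of $\phi$.** For $\phi\propto Q+p$, we have $p_\phi=2p\,\mathbb E[1/(Q(K)+p)]$. The expectation is at most $m+1$, since $\mathbb P(K=k)\le Q(k)$. It is also at most $\log(1+1/p)$, since $Q(K)$ stochastically dominates a uniform variable on $[0,1]$. ∎

### A.7 Proof of Theorem 4

The grid cells meeting $\Theta$ lie in a ball of radius $2D$. By comparing volumes, $\theta_t'$ belongs to a fixed set of at most $(9\sqrt T)^d$ points. Moreover, $\|\theta_t'-\theta_t\|\le D/\sqrt T$.

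Among the random quantities $U$, $U'$ and $Z$ in the proof of Theorem 3, only $Z$ depends on $\theta$. If $l=l_0$, then $Z=0$. If $l=m$, Lemma 2 and a union bound give $Z\le C\mathcal E$ at all these points with probability at least $0.99$. Thus, with probability at least $0.9$, every call to Algorithm 1 has $\mathrm{err}\le\mathcal E'$, where $\mathcal E'=C\mathcal E$.

For every $\lambda\in\Lambda$, the estimated mixture value is then accurate to $\Gamma D\mathcal E'$, and the estimated mixture subgradient to $\Gamma\mathcal E'$. Projection onto the ball of radius $G$ does not increase the latter error. For a minimizer $\theta^*$, convexity gives

$$
\begin{aligned}
J(\theta_t')-J(\theta^*)&\le2\Gamma D\mathcal E'+\sum_i\lambda_{t,i}\big(F_i(\theta_t')-F_i(\theta^*)\big)\\
&\le3\Gamma D\mathcal E'+\frac{GD}{\sqrt T}+\langle\tilde g_t,\theta_t-\theta^*\rangle .
\end{aligned}
$$

Expanding $\|\theta_{t+1}-\theta^*\|^2$ and telescoping gives $\sum_t\langle\tilde g_t,\theta_t-\theta^*\rangle\le GD\sqrt T$. Averaging and using the convexity of $J$ proves the upper bound.

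For the converse, take $\Theta=[-D/2,D/2]$, $\ell(\theta,\xi)=-\theta\xi$, $c(\xi,\xi')=|\xi-\xi'|$ and $\rho=D$. Then $f=\ell$ and $J(\theta)=-\theta\mu$. Use either one-dimensional construction of Section A.5, scaled by $1/2$ so that Assumption 3 holds. Write $\delta$ for the scaled gap, and translate the data so that the expected means are $\pm\delta/2$.

With probability at least $0.98$, both datasets are admissible, $\mu\ge\delta/4$ and $\mu'\le-\delta/4$. Any output then has excess risk at least $D\delta/8$ for one of them. The argument for (9) finishes the proof. ∎

### A.8 Proof of Proposition 2

In each part, we give two situations that the estimator cannot distinguish and conclude as in (9).

**(a)** Let $n=\lfloor\epsilon N/2\rfloor$. In the first situation, $n$ clients have all their samples equal to $\zeta/\sqrt\epsilon$, the other clients have zeros, and nothing is corrupted. In the second, all clean data are zero. With probability at least $1-4/(N\epsilon)$ we have $\sum_iK_i\ge nm$, and the adversary can then reproduce the first pooled distribution. The means differ by at least $\zeta\sqrt\epsilon/4$.

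**(b)** Equivariance gives $\mathsf S(b\mathbf 1)=b$. Let $y$ have $\lceil m/2\rceil$ ones and zeros elsewhere. Since $\mathsf S(y)-\mathsf S(y-\mathbf 1)=1$, one of these two vectors has a nonzero summary. Each has at most $\lceil m/2\rceil$ nonzero entries.

By scaling, the adversary can make every zero client with $K_i\ge m/2$ report a fixed value $w$ with $|w|=\zeta/(10\sqrt q)$. The reports have the same law if there is no corruption and each client is constant at $w$ with probability $q$, and zero otherwise. The expected means differ by $\zeta\sqrt q/10$. Apply Markov's and Chebyshev's inequalities as in Section A.5.

**(c)** Let $w_j=\frac\epsilon2(1+\cos(j\pi/m))$ for $j=0,\dots,m$. Lagrange interpolation gives coefficients $c_j$ of alternating sign such that $P(1)=\sum_jc_jP(w_j)$ for every polynomial $P$ of degree at most $m$. Applying this to the rescaled Chebyshev polynomial $\mathcal T_m$ gives

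$$\sum_j|c_j|=\mathcal T_m(2/\epsilon-1)\le(4/\epsilon)^m .$$

The measures $\sum_jc_j^+\delta_{w_j}$ and $\delta_1+\sum_jc_j^-\delta_{w_j}$ have the same mass and the same first $m$ moments. Normalize both to probability measures. The atom at $1$ then has mass $\eta\ge(\epsilon/4)^m$.

In each situation, every client draws $w$ from the corresponding measure. Its observed samples independently equal $t=\zeta/(10\sqrt\eta)$ with probability $w$, and zero otherwise. If $w=1$, its clean samples all equal $t$ and are not corrupted. If $w\le\epsilon$, its clean samples are zero and are contaminated at rate $w$.

Matching moments make the two observed laws identical. The expected clean second moments are at most $\zeta^2/100$, and the expected clean means differ by $\zeta\sqrt\eta/10$. Since $N\eta\ge C$, Markov's and Chebyshev's inequalities complete the proof. ∎
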